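\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\re}{Re}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\Pos}{\mathbb{P}}
\newcommand{\Mat}{\mathbb{M}}
\newcommand{\EP}{\mathsf{E}_\mathsf{P}}
\newcommand{\EQ}{\mathsf{E}_\mathsf{Q}}
\newcommand{\ES}{\mathsf{E}_\mathsf{S}}
\newcommand{\on}{^{\otimes n}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\title{Testing Against a Family of Quantum States and\\a Modular Invariance Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a finite alphabet, the error exponents for testing against a family of IID alternatives are those of its worst member. For quantum states this can fail. We characterize when it holds for every null state, for compact families of positive definite states (and some noncompact ones) in which members that are nearest to the same positive definite state commute. The criterion is that every relative-entropy Voronoi cell be invariant under the modular group of its center. It governs both the Stein exponent and the whole region of achievable error-exponent pairs. Two complete classifications follow. For a quantum exponential family, the worst-member formula holds if, and only if, the observables span a Lie algebra that is normalized by the reference Hamiltonian; otherwise it fails for almost every null state. For a finite family of positive definite states, it holds if, and only if, states whose cells meet commute. In particular, the formula holds for product states and for fermionic Gaussian states. It fails for nearest-neighbor Gibbs states and for quantum Markov chains on three qubits.
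\end{abstract}

\section{Introduction}

Fix a state $\rho$ on $\C^d$ and a \emph{family} $\set{S}$, by which we mean a nonempty, relatively closed subset of the positive definite states on $\C^d$. Given $n$ copies of the system, we must decide between two hypotheses:
\begin{itemize}
\item[0)] The null hypothesis is that their state is $\rho\on$.
\item[1)] The alternative is that it is $\sigma\on$ for an unknown $\sigma\in\set{S}$.
\end{itemize}

A test is an operator $0\le T_n\le I$ that corresponds to deciding for the null hypothesis. Following Lapidoth and Pfister \cite{LP}, we call a pair $(\EP,\EQ)$ of positive numbers achievable if some sequence of tests satisfies
\begin{align}
\liminf_{n\to\infty}-\frac1n\log\Tr[\rho\on(I-T_n)]&>\EP,\label{eq:defP}\\
\liminf_{n\to\infty}\,\inf_{\sigma\in\set{S}}-\frac1n\log\Tr[\sigma\on T_n]&>\EQ.\label{eq:defQ}
\end{align}
(Adding the singular limit points of $\set{S}$ to the alternative does not affect \eqref{eq:defQ}.) The Stein exponent $\ES(\rho\|\set{S})$ is the supremum of the LHS of \eqref{eq:defQ} over all sequences of tests with $\Tr[\rho\on T_n]\to1$.

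Against a single state $\sigma$, the Stein exponent is the relative entropy $D(\rho\|\sigma)\triangleq\Tr[\rho(\log\rho-\log\sigma)]$ \cite{HP,ON}. By the quantum Hoeffding bound \cite{Hayashi,Nagaoka,ANSV}, a pair is then achievable if, and only if,
\begin{equation}
\Delta(\rho,\sigma)\triangleq\sup_{\alpha\in(0,1)}\bigl\{-\log\Tr[\rho^\alpha\sigma^{1-\alpha}]-\alpha\,\EP-(1-\alpha)\,\EQ\bigr\}\label{eq:Delta}
\end{equation}
is positive. Hence $\ES(\rho\|\set{S})\le\inf_{\sigma\in\set{S}}D(\rho\|\sigma)$ and, because \eqref{eq:defP} and \eqref{eq:defQ} are strict, every pair that is achievable against $\set{S}$ satisfies
\begin{equation}
\inf_{\sigma\in\set{S}}\Delta(\rho,\sigma)>0.\label{eq:pairwise}
\end{equation}

Classically, \eqref{eq:pairwise} is also sufficient \cite{Hoeffding}. This underlies the solution of testing against independence in \cite{LP}, where it is also shown that the infimum in \eqref{eq:pairwise} and the supremum in \eqref{eq:Delta} cannot be interchanged. For quantum states, \eqref{eq:pairwise} need not be sufficient \cite{BBH,MSW}. We call $\set{S}$ a \emph{Hoeffding family} if, for every state $\rho$, every pair that satisfies \eqref{eq:pairwise} is achievable, and we ask which families have this property.

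For $\rho>0$, let $\set{N}(\rho)$ be the set of minimizers of $D(\rho\|\cdot)$ over $\set{S}$. The \emph{cell} of $\sigma\in\set{S}$ is
\begin{equation}
\set{C}(\sigma)\triangleq\{\rho>0:\sigma\in\set{N}(\rho)\}.
\end{equation}
We say that $\set{S}$ has \emph{commuting projections} if, for every $\rho>0$, the elements of $\set{N}(\rho)$ commute with each other. This is automatic if the minimizer is always unique, as it is for convex families and for exponential families. We say that $\set{S}$ is \emph{finitely dominated} if for every $\epsilon>0$ there is a finite $\set{F}\subseteq\set{S}$ such that every $\sigma\in\set{S}$ satisfies $\sigma\le e^\epsilon\sigma'$ for some $\sigma'\in\set{F}$. Compact families and convex families are finitely dominated.

Our main result is the following criterion.

\begin{Theorem}\label{thm:main}
For a finitely dominated family $\set{S}$ with commuting projections, the following are equivalent:
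\begin{itemize}
\item[(a)] $\set{S}$ is a Hoeffding family.
\item[(b)] $\ES(\rho\|\set{S})=\min_{\sigma\in\set{S}}D(\rho\|\sigma)$ for every state $\rho>0$.
\item[(c)] $\sigma^{iu}\,\set{C}(\sigma)\,\sigma^{-iu}=\set{C}(\sigma)$ for all $\sigma\in\set{S}$ and all $u\in\R$.
\end{itemize}
The implication from (b) to (c) holds for every family.
\end{Theorem}

We do not know whether (c) implies (a) when the projections do not commute. The proof also covers a composite null hypothesis, for which \eqref{eq:defP} is required with an infimum over the null states.

\begin{Corollary}\label{cor:double}
Let $\set{R}$ and $\set{S}$ be finitely dominated families with commuting projections that both satisfy (c). When $\set{R}$ is tested against $\set{S}$, a pair is achievable if, and only if, $\inf_{\rho\in\set{R},\,\sigma\in\set{S}}\Delta(\rho,\sigma)>0$.
\end{Corollary}

For exponential families and for finite families, no side conditions remain.

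\begin{Theorem}\label{thm:exp}
Let $H$ be Hermitian, let $\set{V}$ be a real space of Hermitian matrices that contains $I$, and let
\begin{equation}
\set{S}=\bigl\{e^{H+Y}/\Tr e^{H+Y}:Y\in\set{V}\bigr\}.
\end{equation}
If
\begin{equation}
i[\set{V},\set{V}]\subseteq\set{V}\quad\text{and}\quad i[H,\set{V}]\subseteq\set{V},\label{eq:lie}
\end{equation}
then (a), (b), and (c) hold. Otherwise, $\set{S}$ is not a Hoeffding family, and $\ES(\rho\|\set{S})<\min_{\sigma\in\set{S}}D(\rho\|\sigma)$ for Lebesgue-almost every state $\rho$.
\end{Theorem}

Condition \eqref{eq:lie} holds, with $H=0$, for the product states of any number of parties, for the states that are invariant under a group of unitaries, and for the fermionic Gaussian states (where $\set{V}$ consists of the quadratic Hamiltonians). For all of these, \eqref{eq:pairwise} describes the achievable pairs at all rates. It fails for the Gibbs states of nearest-neighbor Hamiltonians on three or more qubits, because commutators of overlapping terms produce three-body terms.

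\begin{Theorem}\label{thm:finite}
For a finite family, each of (a), (b), and (c) is equivalent to having commuting projections. In particular, two positive definite states form a Hoeffding family if, and only if, they commute.
\end{Theorem}

Finally, Example~\ref{exa:markov} shows that (b) fails when testing three qubits against conditional independence. Example~\ref{exa:variety} builds a Hoeffding family from any smooth projective variety, so Lie algebras are not the only source of such families.

The paper proceeds as follows:
Section~\ref{sec:prelim} collects the tools;
Section~\ref{sec:related} discusses earlier work;
Section~\ref{sec:main} derives Theorem~\ref{thm:main} from an operator inequality;
Section~\ref{sec:operator} proves that inequality;
Section~\ref{sec:classes} proves Theorems~\ref{thm:exp} and~\ref{thm:finite}; and
Section~\ref{sec:examples} contains the examples.
The Appendix constructs the weight function used in Section~\ref{sec:operator}.

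\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. We write $\Mat$, $\Herm$, and $\Pos$ for the complex, Hermitian, and positive definite $d\times d$ matrices. Matrices carry the inner product $\langle z,w\rangle\triangleq\Tr[z^*w]$ and its norm $\|\cdot\|$. We extend $\set{N}(\cdot)$ to $\Pos$ by scaling, so cells are cones. The set $\set{N}(\rho)$ consists of the maximizers of $\Tr[\rho\log\sigma]$. It is nonempty and compact because this trace tends to $-\infty$ as $\sigma$ becomes singular.

By compactness, $\set{S}$ is finitely dominated if for every $\sigma_\infty$ in its closure and every $\epsilon>0$,
\begin{equation}
\sigma_\infty\le e^\epsilon\sigma'\quad\text{for some }\sigma'\in\set{S}.\label{eq:dom}
\end{equation}
For convex $\set{S}$, take $\sigma'=e^{-\epsilon}\sigma_\infty+(1-e^{-\epsilon})\sigma_0$ with any $\sigma_0\in\set{S}$.

We use three results from analysis.
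\begin{itemize}
\item \emph{Minty's theorem} \cite{Minty}: If $h$ is a closed proper convex function on $\Herm$ and $\kappa>0$, then $(\rho,X)\mapsto\rho+\kappa X$ is a bi-Lipschitz bijection from the graph of the subdifferential $\partial h$ onto $\Herm$.
\item \emph{Clarke's inverse function theorem} \cite{Clarke}: The generalized Jacobian of a Lipschitz map at a point is the convex hull of the limits of its Jacobians at nearby points. If all its elements are invertible, then the map has a Lipschitz local inverse.
\item \emph{H\"ormander's theorem} \cite[Theorem~4.4.2]{Hormander}: Let $\varphi$ be plurisubharmonic on a pseudoconvex open set $\Omega\subseteq\C^k$, and let $\beta$ be a $\bar\partial$-closed $(0,1)$-form with $\int_\Omega|\beta|^2e^{-\varphi}<\infty$. Then $\bar\partial u=\beta$ has a solution with $\int_\Omega|u|^2e^{-\varphi}(1+\|\cdot\|^2)^{-2}\le\int_\Omega|\beta|^2e^{-\varphi}$.
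\end{itemize}

A vector $f$ in the symmetric subspace of $\Mat\on$ defines the polynomial $p_f(z)\triangleq\langle f,z\on\rangle$, and every homogeneous polynomial of degree $n$ on $\Mat$ arises in this way. Operators on $(\C^d)\on$ act on $f$ by left multiplication. For $C\in\Pos$, put $\|f\|_C^2\triangleq\langle f,C\on f\rangle$. Substituting $z=C^{1/2}w$ in a Gaussian integral gives
\begin{equation}
\int_\Mat|p_f(z)|^2e^{-\langle z,C^{-1}z\rangle}\,dz=\pi^{d^2}(\det C)^d\,n!\,\|f\|_C^2.\label{eq:gauss}
\end{equation}

For $a>0$, let $r_a(x)\triangleq x/(x+a)$. This function is operator monotone, and for $W\ge0$,
\begin{equation}
a\,\langle f,r_a(W)f\rangle=\min_{f'+f''=f}\bigl\{a\|f'\|^2+\langle f'',Wf''\rangle\bigr\}.\label{eq:parallel}
\end{equation}

\begin{Lemma}\label{lma:test}
For $A,B\ge0$, let $J(A,B)\triangleq\int_0^\infty\Tr[r_a(A)\,r_a(B)]\,da$. Then, for all $\alpha\in(0,1)$,
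\begin{equation}
\min_{0\le T\le I}\bigl\{\Tr[A(I-T)]+\Tr[BT]\bigr\}\le J(A,B)\le\frac{\Tr[A^\alpha B^{1-\alpha}]}{\alpha(1-\alpha)}.
\end{equation}
\end{Lemma}

\begin{proof}
The operator $C\triangleq B+(A-B)_+$ dominates $A$ and $B$. Hence $\Tr[(r_a(C)-r_a(A))(r_a(C)-r_a(B))]\ge0$, and
\begin{equation}
J(C,C)+J(A,B)\ge J(A,C)+J(C,B)\ge J(A,A)+J(B,B).
\end{equation}
Since $J(A,A)=\Tr A$, this yields $J(A,B)\ge\Tr A-\Tr(A-B)_+$, which is the minimum on the left. By the spectral decompositions of $A$ and $B$, it suffices to prove the second inequality for positive numbers $x$ and $y$. If $x>y$, then
\begin{equation}
J(x,y)=\frac{xy\log(x/y)}{x-y}\le y\Bigl(1+\log\frac xy\Bigr)\le\frac{x^\alpha y^{1-\alpha}}{\alpha}.
\end{equation}
The case $x<y$ is symmetric, and $J(x,x)=x$.
\end{proof}

\section{Related Work}\label{sec:related}

Classical testing against product and Markov distributions was studied by Tomamichel and Hayashi \cite{TH}. Lapidoth and Pfister \cite{LP} found all achievable pairs for product alternatives and showed that the trade-off need not be convex. For quantum product alternatives, exponents were obtained by Hayashi and Tomamichel \cite{HT} when one marginal is known. Burri \cite{Burri} treated two unknown marginals at the rates that correspond to R\'enyi orders above $\frac12$.

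For general quantum families, Berta, Brand\~ao, and Hirche \cite{BBH} expressed the Stein exponent as a regularized relative entropy and showed that the regularization is needed. Mosonyi, Szil\'agyi, and Weiner \cite{MSW} posed the question of when composite exponents equal the worst pairwise ones. They gave two-element families for which they differ, and they proved equality for finite sets when all states are pure or when the null states commute with the alternatives. Sharper converses based on geometric means are developed in \cite{FMVW}.

The closest result to ours is due to Beigi, Rubboli, and Tomamichel \cite{BRT}. They consider convex sets of alternatives that are closed under tensor products and whose polar sets are too; arbitrarily varying sources are an example. They show that the Stein exponent equals $D(\rho\|\sigma)$ for a nearest $\sigma$ exactly when $\Tr[\sigma'\sigma^{-(1+iu)/2}\rho\,\sigma^{-(1-iu)/2}]\le1$ for all $u\in\R$ and all single-copy alternatives $\sigma'$, and they give analogs for the Chernoff and Hoeffding exponents. Their criterion also involves the modular group, and it is finer than ours in that it treats one $\rho$ at a time. It does not apply to nonconvex IID families such as the product states, the Gaussian states, or finite families. For exponential families, (c) amounts to the $\set{D}$-invariance of tangent spaces that appears in Holevo's estimation theory \cite{Holevo}.

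Several of our techniques are borrowed. Lemma~\ref{lma:test} adapts Ozawa's proof of the quantum Chernoff inequality, reported in \cite{JOPS}; see \cite{CL} for a related harmonic-mean bound. Lemma~\ref{lma:two} uses Hirschman's interpolation argument as in \cite{SBT}. The weight in the Appendix comes from continuing a Hamiltonian flow to imaginary time, an idea from the work of Semmes \cite{Semmes} and Donaldson \cite{Donaldson} on the complex Monge--Amp\`ere equation. Here the Hamiltonian need not be smooth, and we prove that the continuation exists globally.

\section{Error Exponents and Modular Invariance}\label{sec:main}

Theorem~\ref{thm:main} rests on two lemmas. The first shows that when (c) is violated, two members of the family already lower the Stein exponent.

\begin{Lemma}\label{lma:two}
Let $\rho$, $\sigma$, and $\sigma'$ be positive definite states. If $\Tr[\sigma^{iv}\rho\,\sigma^{-iv}(\log\sigma'-\log\sigma)]>0$ for some $v\in\R$, then $\ES(\rho\|\{\sigma,\sigma'\})<D(\rho\|\sigma)$.
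\end{Lemma}

\begin{proof}
For $s\in(0,1]$, let $q(u)\triangleq\Tr[\sigma'^{-s}\sigma^{s(1+iu)/2}\rho\,\sigma^{s(1-iu)/2}]$. As $s\to0$,
\begin{equation}
q(2v/s)=1-s\Tr[\sigma^{iv}\rho\,\sigma^{-iv}(\log\sigma'-\log\sigma)]+O(s^2),
\end{equation}
so we can fix $s$ with $q(2v/s)<1$. Let $W\triangleq\sigma\on+\sigma'^{\otimes n}$ and
\begin{equation}
\ell(\tau)\triangleq\log\bigl\|W^{-s\tau/2}(\sigma^{s\tau/2}\rho^{1/2})\on\bigr\|^2.
\end{equation}
This function is subharmonic, continuous, and bounded on the strip $0\le\re\tau\le1$, and it vanishes for $\re\tau=0$. Because $W^{-s}$ is at most $(\sigma^{-s})\on$ and at most $(\sigma'^{-s})\on$, we have $\ell(1+iu)\le n\log\min\{1,q(u)\}$. The Poisson formula for the strip gives, for $\theta\in(0,1)$,
\begin{equation}
\ell(\theta)\le n\int_\R\frac{\sin\pi\theta}{2(\cosh\pi u+\cos\pi\theta)}\log\min\{1,q(u)\}\,du.
\end{equation}
Dividing by $s\theta$ and letting $\theta\to0$, we obtain
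\begin{equation}
n\Tr[\rho\log\sigma]-\Tr[\rho\on\log W]\le-n\gamma
\end{equation}
for a $\gamma>0$ that does not depend on $n$. Thus $D(\rho\on\|W/2)\le n(D(\rho\|\sigma)-\gamma)+\log2$. By the data-processing inequality, every test satisfies
\begin{equation}
-\Tr[\rho\on T_n]\,\log\Tr[T_nW/2]\le D(\rho\on\|W/2)+\log2,
\end{equation}
so the Stein exponent is at most $D(\rho\|\sigma)-\gamma$.
\end{proof}

The second lemma would be trivial for commuting states, since $r_a$ is subadditive on numbers. We need $r_a$ rather than the powers $x^{1-\alpha}$: an inequality for powers would yield only the region with the infimum and the supremum interchanged, which can be strictly smaller \cite{LP}.

\begin{Lemma}\label{lma:key}
Let $\set{S}$ have commuting projections and satisfy (c). For every finite $\set{F}\subseteq\set{S}$ and every $\epsilon>0$, there is a finite $\set{G}\subseteq\set{S}$ such that for all sufficiently large $n$ and all $a>0$,
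\begin{equation}
r_a\Bigl(\sum_{\sigma\in\set{F}}\sigma\on\Bigr)\le e^{n\epsilon}\sum_{\sigma\in\set{G}}r_a(\sigma\on).\label{eq:key}
\end{equation}
\end{Lemma}

\begin{proof}
In Section~\ref{sec:operator}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:double}]
\emph{(a) implies (b), for every family.} Let $\rho>0$, let $\lambda$ be its smallest eigenvalue, and let $0<\EQ<E<\min_\sigma D(\rho\|\sigma)$. (If the minimum is zero, there is nothing to prove.) For every state $\sigma$ and every $\alpha\in(0,1)$, we have $\Tr[\rho^\alpha\sigma^{1-\alpha}]\ge\lambda^\alpha$, so
\begin{equation}
D_\alpha(\rho\|\sigma)\triangleq\frac1{\alpha-1}\log\Tr[\rho^\alpha\sigma^{1-\alpha}]
\end{equation}
is continuous on the compact closure of $\set{S}$. As $\alpha\uparrow1$, it increases to $D(\rho\|\sigma)$, which is $+\infty$ for singular $\sigma$. By compactness, a single $\alpha$ satisfies $D_\alpha(\rho\|\sigma)>E$ for all $\sigma\in\set{S}$. Then \eqref{eq:pairwise} holds for small $\EP>0$, and (a) implies $\ES(\rho\|\set{S})\ge\EQ$.

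\emph{(b) implies (c), for every family.} Suppose that $\rho\in\set{C}(\sigma)$ is a state and $\sigma^{iv}\rho\,\sigma^{-iv}\notin\set{C}(\sigma)$. Then some $\sigma'\in\set{S}$ satisfies the hypothesis of Lemma~\ref{lma:two}, so (b) fails at $\rho$.

\emph{(c) implies (a) and the corollary.} Let $\set{R}$ be either $\{\rho\}$ or the null family of the corollary, and suppose that $\Delta\ge\gamma>0$ on $\set{R}\times\set{S}$. Put $\epsilon\triangleq\gamma/8$. Choose $\set{F}\subseteq\set{S}$ by finite domination and $\set{G}$ by Lemma~\ref{lma:key}. Choose $\set{F}',\set{G}'\subseteq\set{R}$ likewise; if $\set{R}=\{\rho\}$, both are $\{\rho\}$. Let
\begin{equation}
A\triangleq e^{n\EP}\sum_{\rho\in\set{F}'}\rho\on,\qquad B\triangleq e^{n\EQ}\sum_{\sigma\in\set{F}}\sigma\on,
\end{equation}
and let $T_n$ attain the minimum in Lemma~\ref{lma:test}. For large $n$,
\begin{align}
\Tr[A(I-T_n)]+\Tr[BT_n]&\le e^{2n\epsilon}\sum_{\rho\in\set{G}'}\sum_{\sigma\in\set{G}}J\bigl(e^{n\EP}\rho\on,e^{n\EQ}\sigma\on\bigr)\label{eq:acha}\\
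&=O\bigl(e^{n(2\epsilon-\gamma/2)}\bigr),\label{eq:achb}
\end{align}
where \eqref{eq:acha} follows from \eqref{eq:key} and $r_a(cx)=r_{a/c}(x)$; and \eqref{eq:achb} follows from Lemma~\ref{lma:test} with a separate $\alpha$ for each of the finitely many pairs. Passing from $\set{F}'$ and $\set{F}$ to $\set{R}$ and $\set{S}$ costs a factor $e^{n\epsilon}$ in each error probability. The two exponents are therefore at least $\EP+\gamma/8$ and $\EQ+\gamma/8$. The converse part of the corollary follows in the same way as \eqref{eq:pairwise}.
\end{proof}

\section{The Operator Inequality}\label{sec:operator}

By \eqref{eq:parallel}, Lemma~\ref{lma:key} asks us to merge several decompositions $f=f'+f''$, each adapted to one state, into a single decomposition that suits all of $\set{F}$. We glue the corresponding polynomials with a partition of unity and then restore holomorphy with H\"ormander's theorem. Condition (c) enters only through the weight.

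\begin{Lemma}\label{lma:weight}
Let $\set{S}$ have commuting projections and satisfy (c). There is a continuous map $X\colon(0,1)\times\Pos\to\Herm$ such that the following hold with $M(t,A)\triangleq\Tr[A\,e^{-tX(t,A)}]$:
\begin{itemize}
\item[(i)] Every $X(t,A)$ is a convex combination of the logarithms of commuting members of $\set{S}$. Moreover, $X(t,cA)=X(t,A)$ for $c>0$, and $X$ is bounded on $(0,1)\times\set{K}$ for every compact $\set{K}\subset\Pos$.
\item[(ii)] $M(t,A)\le\Tr[A\sigma^{-t}]$ for all $\sigma\in\set{S}$.
\item[(iii)] For every $k\ge d$, the function $(\tau,w)\mapsto M(\re\tau,ww^*)$ is plurisubharmonic on the set where $0<\re\tau<1$ and $w\in\C^{d\times k}$ has rank $d$.
\end{itemize}
\end{Lemma}

\begin{proof}
In the Appendix.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:key}]
Let $W\triangleq\sum_{\sigma\in\set{F}}\sigma\on$. It suffices to prove \eqref{eq:key} with $4\epsilon$ in place of $\epsilon$. We first fix $b\in\R$ and treat $a=e^{nb}$.

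\emph{The weight.} Let $\eta\triangleq\epsilon/\max_{\sigma\in\set{F}}\Tr\sigma^{-1}$. For nonzero $z\in\Mat$, define
\begin{equation}
A_z\triangleq zz^*+\eta\|z\|^2I,\qquad\varphi(t,z)\triangleq e^{-(1-t)b}M(t,A_z),
\end{equation}
and let $\varphi(t,0)\triangleq0$. We have $A_z=\iota(z)\iota(z)^*$ for the linear map $\iota(z)\triangleq(z,\sqrt\eta\,z_{11}I,\ldots,\sqrt\eta\,z_{dd}I)$, which has one block for each entry of $z$. Applying (iii) to $w=e^{-(1-\tau)b/2}\iota(z)$ shows that $\varphi(\re\tau,z)$ is plurisubharmonic for $z\ne0$. This extends to $z=0$, where $\varphi$ is continuous and minimal. By the definition of $M$, by (ii), and because $\sigma^{-t}\ge I$,
\begin{equation}
\langle z,e^{-tX(t,A_z)}z\rangle\le e^{(1-t)b}\varphi(t,z)\le e^\epsilon\langle z,\sigma^{-t}z\rangle,\qquad\sigma\in\set{F}.\label{eq:sandwich}
\end{equation}

\emph{Local decompositions.} Fix $\delta\in(0,\frac14)$. We write $x\lesssim y$ if $x\le Ke^{cn\delta}y$, where $K$ and $c$ do not depend on $n$, $t$, or the vectors involved, and $c$ does not depend on $\delta$ either. By (i), the matrices $X(t,A_z)$ are bounded independently of $\delta$, and they depend continuously on $t$ and on the line through $z$. Hence there are a finite smooth partition of unity $\{\chi_j(t,z)\}$ on the product of $[\delta,1-\delta]$ and the projective space of $\Mat$, and values $X_j$ of $X(t,A_z)$, such that
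\begin{equation}
e^{-\delta}e^{X_j}\le e^{X(t,A_z)}\le e^\delta e^{X_j}\quad\text{on the support of }\chi_j.\label{eq:patch}
\end{equation}
Let $C_j(t)\triangleq e^{(1-t)b}e^{tX_j}$. On the support of $\chi_j$, \eqref{eq:sandwich}, \eqref{eq:patch}, and operator monotonicity give $\varphi\ge e^{-\delta}\langle z,C_j(t)^{-1}z\rangle$. Therefore, for every symmetric $g\in\Mat\on$ and every $t\in[\delta,1-\delta]$,
\begin{equation}
\int_{\operatorname{supp}\chi_j(t,\cdot)}|p_g|^2\bigl(1+\|z\|^{-2}\bigr)e^{-\varphi}\,dz\lesssim n!\,\|g\|^2_{C_j(t)}.\label{eq:local}
\end{equation}
This follows from \eqref{eq:gauss}; integrating along rays shows that $\|z\|^{-2}$ contributes at most a constant factor.

Now let $n\ge2$, fix a symmetric $f\in\Mat\on$, and put
\begin{equation}
\Lambda\triangleq a\sum_j\bigl\langle f,r_a\bigl((e^{X_j})\on\bigr)f\bigr\rangle.
\end{equation}
By \eqref{eq:parallel}, there are symmetric $f_j$ with $a\|f-f_j\|^2+\|f_j\|^2_{e^{X_j}}\le\Lambda$. If the supports of $\chi_j$ and $\chi_k$ meet, then $a\|f_j-f_k\|^2\le4\Lambda$, and \eqref{eq:patch} gives $\|f_j-f_k\|^2_{e^{X_j}}\lesssim\Lambda$. H\"older's inequality in an eigenbasis of $(e^{X_j})\on$ yields
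\begin{equation}
\|f_j-f_k\|^2_{C_j(t)}\lesssim\Lambda.\label{eq:overlap}
\end{equation}

\emph{Gluing.} On the pseudoconvex set $\Omega\triangleq\{\xi\in\C:e^\delta<|\xi|<e^{1-\delta}\}\times\Mat$, write $t=\log|\xi|$. Then $\varphi$ is plurisubharmonic on $\Omega$. The function $U\triangleq\sum_j\chi_j\,p_{f_j}$ is continuously differentiable, and
\begin{equation}
\bar\partial U=\sum_{j,k}\chi_k\,p_{f_j-f_k}\,\bar\partial\chi_j.
\end{equation}
Since $|\bar\partial\chi_j|^2\le K(1+\|z\|^{-2})$, \eqref{eq:local} and \eqref{eq:overlap} imply $\int_\Omega|\bar\partial U|^2e^{-\varphi}\lesssim n!\,\Lambda$. Because $\varphi$ is at least a constant times $\|z\|^2$, we also have $e^{-\delta\varphi}\le K(1+|\xi|^2+\|z\|^2)^{-2}$. H\"ormander's theorem thus provides a holomorphic function $F$ on $\Omega$ with
\begin{equation}
\int_\Omega|F-U|^2e^{-(1+\delta)\varphi}\lesssim n!\,\Lambda.\label{eq:hormander}
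\end{equation}
Replace $F$ by the average of $e^{-in\theta'}F(e^{i\theta}\xi,e^{i\theta'}z)$ over $\theta$ and $\theta'$. This averaging fixes $U$, and $\varphi$ is invariant under the rotations, so \eqref{eq:hormander} is preserved. The new $F$ is holomorphic and independent of the phase of $\xi$, hence independent of $\xi$. It is homogeneous of degree $n$ in $z$. Thus $F=p_{f''}$ for a symmetric $f''$.

\emph{The two ends of the annulus.} For $t\in[1-2\delta,1-\delta]$, we have $C_j(t)\le e^{c\delta}e^{X_j}$, so \eqref{eq:local} gives $\int|U|^2e^{-\varphi}\,dz\lesssim n!\,\Lambda$. In the same range, \eqref{eq:sandwich} gives $(1+\delta)\varphi\le e^{\epsilon+c\delta}\langle z,\sigma^{-1}z\rangle$ for $\sigma\in\set{F}$. Restricting \eqref{eq:hormander} to this range and using \eqref{eq:gauss}, we obtain
\begin{equation}
\|f''\|_\sigma^2\lesssim e^{n\epsilon}\Lambda,\qquad\sigma\in\set{F}.\label{eq:outer}
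\end{equation}
For $t\in[\delta,2\delta]$, we have $C_j(t)\le e^{b+c\delta}I$ and $(1+\delta)\varphi\le e^{\epsilon+c\delta-b}\|z\|^2$. The same argument, applied to $p_f-U=\sum_j\chi_j\,p_{f-f_j}$, gives
\begin{equation}
a\|f-f''\|^2\lesssim e^{n\epsilon}\Lambda.\label{eq:inner}
\end{equation}
By \eqref{eq:parallel}, \eqref{eq:outer}, and \eqref{eq:inner}, $a\langle f,r_a(W)f\rangle\lesssim e^{n\epsilon}\Lambda$. Choose $\delta$ so that $c\delta<\epsilon$ in this bound. For large $n$, the operator
\begin{equation}
Z\triangleq e^{2n\epsilon}\sum_jr_a\bigl((e^{X_j})\on\bigr)-r_a(W)
\end{equation}
then satisfies $\langle f,Zf\rangle\ge0$ for all symmetric $f\in\Mat\on$. Since $Z$ is permutation invariant, the projector onto its negative eigenspaces is such an $f$. Hence $Z\ge0$.

By (i), each $e^{X_j}$ is a weighted geometric mean of finitely many commuting $\sigma_{jl}\in\set{S}$. In a common eigenbasis, $r_a((e^{X_j})\on)\le\sum_lr_a(\sigma_{jl}\on)$. This proves \eqref{eq:key} for $a=e^{nb}$ and large $n$, with $3\epsilon$ in place of $\epsilon$.

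\emph{All values of $a$.} Let $\lambda$ be the smallest eigenvalue of a member of $\set{F}$. Apply the above to every $b$ in a finite grid of mesh at most $\epsilon$ that runs from $\log\lambda$ to $0$. Let $\set{G}$ consist of $\set{F}$ and all states obtained. Because $r_{a'}\le r_a\le(a'/a)\,r_{a'}$ for $a\le a'$, this covers $a\in[\lambda^n,1]$ with $4\epsilon$. For $a\ge1$, we have $r_a(W)\le W/a\le2\sum_{\sigma\in\set{F}}r_a(\sigma\on)$. For $a\le\lambda^n$, we have $r_a(W)\le I\le2\,r_a(\sigma\on)$ for every $\sigma\in\set{F}$.
\end{proof}

\section{Exponential Families and Finite Families}\label{sec:classes}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
The function $Y\mapsto\log\Tr e^{H+Y}$ is strictly convex on the traceless elements of $\set{V}$. Hence every state $\rho>0$ has exactly one nearest $\sigma\in\set{S}$, and it is characterized by
\begin{equation}
\rho-\sigma\in\set{V}^\perp.\label{eq:moment}
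\end{equation}

Assume \eqref{eq:lie}. Then conjugation by $\sigma^{iu}$ preserves $\set{V}$ and thus $\set{V}^\perp$, so (c) holds. To apply Theorem~\ref{thm:main}, it remains to check \eqref{eq:dom}. We may assume $H\in\set{V}^\perp$. Then $\Tr([H,Y]Y')=\Tr(H[Y,Y'])=0$ for $Y,Y'\in\set{V}$, so $H$ commutes with $\set{V}$. The closure of the group generated by $e^{i\set{V}}$ is compact and preserves $\set{S}$ under conjugation. By the conjugacy theorem for the compact Lie algebra $i\set{V}$, every member of $\set{S}$ has the form $U\pi U^*$, where $U$ lies in this group and $\pi$ lies in a fixed commutative subset of $\set{S}$. Let $U_k\pi_kU_k^*\to\sigma_\infty$, and pass to a subsequence along which $U_k\to U$ and $\pi_k$ converges. The states $U\pi_kU^*\in\set{S}$ converge to $\sigma_\infty$ and commute with it. This implies \eqref{eq:dom}.

Now assume that \eqref{eq:lie} fails. Let $\rho=\sigma+R$ be a positive definite state with $\sigma\in\set{S}$ and $R\in\set{V}^\perp$, and suppose that $\ES(\rho\|\set{S})=D(\rho\|\sigma)$. By Lemma~\ref{lma:two} and \eqref{eq:moment}, $\sigma^{iu}R\,\sigma^{-iu}\in\set{V}^\perp$ for all $u$. Let $Y$ be the traceless parameter of $\sigma$. Differentiating at $u=0$ gives
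\begin{equation}
\Tr\bigl(R\,[H+Y,Y']\bigr)=0\quad\text{for all }Y'\in\set{V}.
\end{equation}
For some $Y'$, the LHS is a nonzero polynomial in $(Y,R)$, so these pairs form a null set. The map $(Y,R)\mapsto\sigma+R$ is smooth between spaces of dimension $d^2-1$, so the corresponding states form a null set too. Hence (b) fails at almost every state. Since (a) implies (b) for every family, (a) fails as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Theorem~\ref{thm:main} and its proof, it suffices to show that (c) is equivalent to having commuting projections. Fix $\sigma\in\set{S}$ and let $X\triangleq\log\sigma$. The cell $\set{C}(\sigma)$ is the intersection of $\Pos$ with the polyhedral cone
\begin{equation}
\{\rho\in\Herm:\Tr[\rho(X'-X)]\le0\text{ for all }X'\in\log\set{S}\},
\end{equation}
which has $\sigma$ in its interior. Call $X'$ a neighbor if its inequality defines a facet that meets $\Pos$. Within $\Pos$, the inequalities of the neighbors suffice to define the cell.

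If the projections commute, then all neighbors commute with $X$, so the cell is invariant. Conversely, assume (c), and let $X'$ be a neighbor. For positive definite $\rho$ in its facet, $\Tr[e^{iuX}\rho\,e^{-iuX}(X'-X)]$ is maximal at $u=0$, so $\Tr(\rho[X,X'])=0$. These $\rho$ span the hyperplane orthogonal to $X'-X$. Hence $[X,X']$ is a multiple of $X'-X$. It is also orthogonal to $X'-X$, so it is zero. Finally, if $\sigma,\sigma''\in\set{N}(\rho)$, then $\log\sigma''-X$ is a normal of the cone at $\rho$. It is therefore a combination of the normals of the facets through $\rho$, and it commutes with $X$.

For the last claim, note that the two cells of a two-element family meet on the segment between its members.
\end{proof}

\section{Two Examples}\label{sec:examples}

Classically, \eqref{eq:pairwise} is sufficient for conditional independence just as it is for independence. For quantum states, the two problems differ.

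\begin{Example}\label{exa:markov}
Let $\set{S}$ consist of the positive definite states of three qubits $A,B,C$ with zero conditional mutual information $I(A;C|B)$. Then $\ES(\rho\|\set{S})<\min_{\sigma\in\set{S}}D(\rho\|\sigma)$ for states $\rho$ arbitrarily close to a classical Markov chain.
\end{Example}

By the structure theorem of \cite{HJPW}, a member of $\set{S}$ is of the form $\sigma_{AB}\otimes\sigma_C$, or of the form $\sigma_A\otimes\sigma_{BC}$, or its logarithm is $\sum_{b}|b\rangle\langle b|\otimes X_b$. Here $\{|0\rangle,|1\rangle\}$ is some orthonormal basis of $B$, and $X_0,X_1$ lie in the space $\set{W}$ of sums of an observable on $A$ and an observable on $C$. Take $\sigma$ of the third form, with $X_0$ and $X_1$ diagonal and such that neither summand of $G\triangleq X_1-X_0$ is a multiple of $I$.

The first two forms define closed sets that do not contain $\sigma$. Near $X\triangleq\log\sigma$, the set $\log\set{S}$ is therefore a smooth manifold. Its tangent space $\set{T}$ at $X$ consists of matrices
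\begin{equation}
\sum_b|b\rangle\langle b|\otimes Z_b+\bigl(c\,|0\rangle\langle1|+\bar c\,|1\rangle\langle0|\bigr)\otimes G,\qquad Z_b\in\set{W},\ c\in\C,
\end{equation}
subject to one linear constraint on $(Z_0,Z_1)$ from the normalization. For $Y\triangleq(|0\rangle\langle1|+|1\rangle\langle0|)\otimes G\in\set{T}$, we find $[X,Y]=(|1\rangle\langle0|-|0\rangle\langle1|)\otimes G^2$. Since $G$ has at least three distinct eigenvalues, $G^2$ is not a multiple of $G$. Hence there is a Hermitian $R\in\set{T}^\perp$ with $\Tr(R[X,Y])\ne0$.

Let $\rho\triangleq\sigma+\epsilon R$. For $\sigma'\in\set{S}$ and $X'\triangleq\log\sigma'$,
\begin{equation}
\Tr[\rho(X-X')]=D(\sigma\|\sigma')-\epsilon\Tr[R(X'-X)].
\end{equation}
With $x\triangleq\|X'-X\|$, the relative entropy is at least a positive constant times $\min\{x,x^2\}$, and the last trace is $O(\min\{x,x^2\})$. Thus $\rho\in\set{C}(\sigma)$ for small $\epsilon>0$. Every element of $\set{C}(\sigma)$ is orthogonal to $\set{T}$. But $\Tr[e^{iuX}\rho\,e^{-iuX}Y]$ has a nonzero derivative at $u=0$, so the orbit of $\rho$ leaves the cell. Lemma~\ref{lma:two}, applied to $\rho/\Tr\rho$, proves the claim.

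\begin{Example}\label{exa:variety}
Let $\set{Z}$ be a compact complex submanifold of the projective space of $\C^d$, viewed as a set of rank-one projectors, and let $\sigma_P\triangleq e^{\beta P}/\Tr e^{\beta P}$. For all sufficiently large $\beta$, the set $\{I/d\}\cup\{\sigma_P:P\in\set{Z}\}$ is a Hoeffding family.
\end{Example}

A state $\rho$ is at least as near to $\sigma_P$ as to $I/d$ if, and only if, $\Tr[\rho P]\ge1-\delta$, where $\delta\le\beta^{-1}\log d$ does not depend on $P$. If $\rho\in\set{C}(\sigma_P)$, then in addition $\rho$ is orthogonal to the tangent space of $\set{Z}$ at $P$. Conversely, these two conditions imply that for all $P'\in\set{Z}$,
\begin{equation}
\Tr[\rho(P-P')]=\tfrac12\|P-P'\|^2-\Tr[(\rho-P)(P'-P)]\ge\bigl(\tfrac12-K\sqrt{2\delta}\bigr)\|P-P'\|^2,
\end{equation}
because $\rho-P$ is a normal vector of length at most $\sqrt{2\delta}$, and because the normal component of $P'-P$ has length at most $K\|P'-P\|^2$, with $K$ depending only on $\set{Z}$. For large $\beta$, the two conditions therefore describe the cell, and every $\set{N}(\rho)$ is contained in some $\{I/d,\sigma_P\}$. So the projections commute.

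The tangent space at $P=\psi\psi^*$ consists of the matrices $\phi\psi^*+\psi\phi^*$ with $\phi$ in a complex subspace of $\psi^\perp$. Conjugation by $\sigma_P^{iu}$ multiplies $\phi$ by a phase, so it preserves both conditions. The modular group of $I/d$ is trivial. Thus (c) holds, and Theorem~\ref{thm:main} applies.

\appendix

Throughout the Appendix, $\set{S}$ has commuting projections and satisfies (c). Let $h(\rho)\triangleq\sup_{\sigma\in\set{S}}\Tr[\rho\log\sigma]$, which is a closed proper convex function on $\Herm$. Near a point $\rho\in\Pos$, the supremum can be restricted to a compact set, so $\partial h(\rho)$ is the convex hull of $\log\set{N}(\rho)$. Define
\begin{equation}
\Gamma\triangleq\{(\rho,X):\rho\in\Pos,\ X\in\partial h(\rho)\}.
\end{equation}
Let $\sigma,\sigma'\in\set{N}(\rho)$. Conjugating $\rho$ by $\sigma^{iu}$ changes neither $h(\rho)$, by (c), nor $\Tr[\rho\log\sigma']$, by commutativity. So $\sigma'$ remains a nearest state. Composing such conjugations gives
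\begin{equation}
(\rho,X)\in\Gamma\ \Longrightarrow\ (e^{iuX}\rho\,e^{-iuX},X)\in\Gamma\quad\text{for all }u\in\R.\label{eq:inv}
\end{equation}

Write $\ad\triangleq[X,\cdot\,]$. Let a curve in $\Gamma$ pass through $(\rho,X)$ with velocity $(R,Y)$. By \eqref{eq:inv}, the function $X'\mapsto\Tr[e^{iuX}\rho\,e^{-iuX}X']$ is maximal along the curve at $X'=X$. Hence $\Tr[\rho\,e^{-iu\ad}(Y)]=0$ for all $u$, that is,
\begin{equation}
\Tr[\rho\ad^k(Y)]=0,\qquad k=0,1,2,\ldots\label{eq:forms}
\end{equation}

For $t>0$, consider the maps $A\triangleq e^{tX/2}\rho\,e^{tX/2}$ and $E\triangleq e^{-tX}$ on $\Herm\times\Herm$. Define the entire functions
\begin{equation}
g(\mu)\triangleq\frac{1-e^{-t\mu/2}}{\mu},\qquad s(\mu)\triangleq g(\mu)+g(-\mu)=\frac{2\sinh(t\mu/2)}{\mu},
\end{equation}
and note that $s$ is even and $s\ge t$ on $\R$. Put $Y_\pm\triangleq g(\pm\ad)(Y)$ and $\hat Y\triangleq Y_++Y_-$. By Duhamel's formula, the derivatives in the direction $v=(R,Y)$ are
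\begin{equation}
dA(v)=e^{tX/2}(R+Y_+\rho+\rho Y_-)e^{tX/2},\qquad dE(v)=-e^{-tX/2}\,\hat Y\,e^{-tX/2}.\label{eq:duhamel}
\end{equation}
We extend them complex-linearly to non-Hermitian $v$ and write $v^*\triangleq(R^*,Y^*)$.

\begin{Lemma}\label{lma:tangent}
Let $\gamma$ be a locally bi-Lipschitz map from an open subset of $\Herm$ into $\Gamma$. Suppose that it is differentiable at a point where its value is $(\rho,X)$, and let $\set{L}$ be the range of its derivative. Then, for every $v=(R,Y)$ in the complexification of $\set{L}$,
\begin{equation}
-\Tr[dA(v)\,dE(v^*)]\ge\Tr[\rho\,\hat Y\hat Y^*].\label{eq:tangent}
\end{equation}
\end{Lemma}

\begin{proof}
By \eqref{eq:forms}, the smooth one-forms $\theta_k\triangleq\Tr[\rho\ad^k(dX)]$ integrate to zero along every Lipschitz curve in $\Gamma$. Let $v=(R,Y)$ and $v'=(R',Y')$ lie in $\set{L}$. Consider the image under $\gamma$ of the boundary of the corresponding parallelogram, scaled by $\epsilon$. The integral of $\theta_k$ over this loop is $\epsilon^2d\theta_k(v,v')+o(\epsilon^2)$. To see this, replace the coefficients of $\theta_k$ by their affine approximations and integrate by parts, using that the loop has length $O(\epsilon)$ and is uniformly within $o(\epsilon)$ of its linearization. Thus $d\theta_k(v,v')=0$. For $k=0,1,2$, this reads
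\begin{align}
\Tr[RY']-\Tr[R'Y]&=0,\label{eq:d0}\\
\Tr[R\ad(Y')]-\Tr[R'\ad(Y)]+2\Tr(\rho\,[Y,Y'])&=0,\label{eq:d1}\\
\Tr[R\ad^2(Y')]-\Tr[R'\ad^2(Y)]+3\Tr\bigl(\rho\ad([Y,Y'])\bigr)&=0.\label{eq:d2}
\end{align}

Let $\set{T}$ be the space of second components of $\set{L}$. By \eqref{eq:d0}, $B(Y,Y')\triangleq\Tr[RY']$ is a well-defined symmetric form on $\set{T}$. It is positive semidefinite because $\partial h$ is monotone. By \eqref{eq:d0} and because $\dim\set{L}=d^2$, we have $\{R:(R,0)\in\set{L}\}=\set{T}^\perp$. Setting $Y=0$ in \eqref{eq:d1} now shows that $i\ad$ maps $\set{T}$ into itself. The complexification of $\set{T}$ is therefore spanned by eigenvectors of $\ad$.

Extend $B$ bilinearly, and let $\ad(Y)=\mu Y$ and $\ad(Y')=\nu Y'$. Then \eqref{eq:d1} and \eqref{eq:d2} become
\begin{equation}
\Tr(\rho\,[Y,Y'])=\tfrac12(\mu-\nu)B(Y,Y'),\qquad(\mu^2-\nu^2)B(Y,Y')=0.\label{eq:blocks}
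\end{equation}
Consequently,
\begin{align}
-\Tr[dA(v)\,dE(v')]-\Tr[\rho\,\hat Y\hat Y']
&=s(\nu)\bigl\{B(Y,Y')-g(\mu)\Tr(\rho\,[Y,Y'])\bigr\}\label{eq:qa}\\
&=\sqrt{s(\mu)s(\nu)}\;e^{-t(\mu-\nu)/4}B(Y,Y'),\label{eq:qb}
\end{align}
where \eqref{eq:qa} follows from \eqref{eq:duhamel}; and \eqref{eq:qb} follows from \eqref{eq:blocks}, because both sides vanish unless $\nu=\pm\mu$ and because $1-\mu g(\mu)=e^{-t\mu/2}$. By bilinearity, the difference of the two sides of \eqref{eq:tangent} equals $B(\tilde Y,\tilde Y^*)$ for $\tilde Y\triangleq s(\ad)^{1/2}e^{-t\ad/4}(Y)$. This is nonnegative.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lma:weight}]
We first show that
\begin{equation}
\Psi\colon(0,1)\times\Gamma\to(0,1)\times\Pos,\qquad(t,\rho,X)\mapsto(t,e^{tX/2}\rho\,e^{tX/2}),
\end{equation}
is a bijection with a locally Lipschitz inverse.

\emph{Local invertibility.} Fix a base point. By Minty's theorem, we can use $m=\rho+\kappa X$ as a coordinate on $\Gamma$, and $X$ is a Lipschitz function of $m$. At a point where this function has a derivative $\mathsf{J}$, \eqref{eq:tangent} states that for all $\dot m\in\Herm$ and $Y=\mathsf{J}\dot m$,
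\begin{equation}
\Tr\bigl[(\dot m-\kappa Y+Y_+\rho+\rho Y_-)\hat Y\bigr]-\Tr[\rho\,\hat Y^2]\ge0.\label{eq:concave}
\end{equation}
Since $\Tr[Y\hat Y]\ge t\|Y\|^2$, we can choose $\kappa$ so large that the LHS is concave in $Y$ at the base point. Then \eqref{eq:concave} survives limits and convex combinations. It therefore holds at the base point for every $\mathsf{J}$ in the generalized Jacobian of $X$.

Every element of the generalized Jacobian of $\Psi$ is block triangular. Its diagonal blocks are $1$ and the map $\dot m\mapsto dA(\dot m-\kappa\mathsf{J}\dot m,\mathsf{J}\dot m)$ for such a $\mathsf{J}$. If this map annihilates $\dot m$, then \eqref{eq:duhamel} and \eqref{eq:concave} force $\hat Y=0$, hence $Y=0$, and hence $\dot m=0$. By Clarke's theorem, $\Psi$ has a Lipschitz local inverse.

\emph{Global invertibility.} Fix $\sigma_0\in\set{S}$ and $c>0$ with $\log\sigma_0\ge-cI$. Let $(\rho,X)\in\Gamma$ and $A=e^{tX/2}\rho\,e^{tX/2}$. Then $\Tr[\rho X]=h(\rho)\ge-c\Tr\rho$. In an eigenbasis of $X$, whose eigenvalues $x_l$ are nonpositive, this reads
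\begin{equation}
\sum_lA_{ll}\,e^{-tx_l}(x_l+c)\ge0.
\end{equation}
A term with $x_l\ge-c$ is at most $\lambda_{\max}(A)\,c\,e^c$, and any other term is at most $\lambda_{\min}(A)(x_l+c)$. Hence $X$ is bounded, uniformly in $t\in(0,1)$, when $A$ ranges over a compact subset of $\Pos$. Since the graph of $\partial h$ is closed, $\Psi$ is proper. A proper local homeomorphism is a covering map. The space $\Gamma$ is connected because it projects properly onto $\Pos$ with convex fibers, and $(0,1)\times\Pos$ is simply connected. Thus $\Psi$ is a bijection.

Let $\rho(t,A)$ and $X(t,A)$ be the components of its inverse. Statement (i) follows from the description of $\partial h$, from the invariance of $\Gamma$ under scaling of $\rho$, and from the bound just proved.

\emph{Proof of (ii).} We have $M=\Tr[AE]$. At a point where $X(t,A)$ is differentiable, a variation $Y$ of $X$ contributes $-\Tr[\rho\hat Y]$ to the derivative of $M$, and this is zero by \eqref{eq:forms}. Hence
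\begin{equation}
\nabla_AM=e^{-tX},\qquad\partial_tM=-\Tr[\rho X]\label{eq:grad}
\end{equation}
almost everywhere. Since $M$ and the right-hand sides are locally Lipschitz, \eqref{eq:grad} holds everywhere, and $M$ has a locally Lipschitz gradient. For fixed $t$, apply Lemma~\ref{lma:tangent} to $\gamma(A)=(\rho(t,A),X(t,A))$. It shows that the Hessian $\Tr[dA(v)\,dE(v)]$ of $M(t,\cdot)$ is nonpositive almost everywhere. So $M(t,\cdot)$ is concave.

Every $\sigma\in\set{S}$ is nearest to itself, so $(\sigma,\log\sigma)\in\Gamma$ and $X(t,\sigma^{1+t})=\log\sigma$. The tangent plane of $M(t,\cdot)$ at $\sigma^{1+t}$ is therefore $A\mapsto\Tr[A\sigma^{-t}]$, and (ii) follows from concavity.

\emph{Proof of (iii).} The function $\Phi(\tau,w)\triangleq M(\re\tau,ww^*)$ has a locally Lipschitz gradient, so it suffices to show that its Levi form is nonnegative almost everywhere. Since $(\tau,w)\mapsto(t,A)=(\re\tau,ww^*)$ is a submersion, we may assume that $X$ is differentiable at $(t,A)$. By \eqref{eq:grad},
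\begin{equation}
\partial\Phi/\partial\bar w=e^{-tX}w,\qquad\partial\Phi/\partial\bar\tau=-\tfrac12\Tr[\rho X].
\end{equation}
Along the holomorphic curve $\zeta\mapsto(\tau+\zeta,e^{\zeta X/2}w)$, the matrix $X$ is constant by \eqref{eq:inv}. On this curve, the first derivative equals $e^{-tX}e^{-\bar\zeta X/2}w$ and the second is constant. Both are annihilated by $\partial/\partial\zeta$, so the tangent vector $(1,Xw/2)$ lies in the kernel of the Levi form. It remains to consider directions $(0,\dot w)$.

Let $v=(R,Y)$ be the complexified tangent vector of $\gamma$ with $dA(v)=\dot ww^*$. The Levi form in the direction $(0,\dot w)$ is
\begin{equation}
\Tr[E\,\dot w\dot w^*]+\Tr[dE(v)\,w\dot w^*]=\|e^{-tX/2}\dot w\|^2-q,
\end{equation}
where, by \eqref{eq:duhamel},
\begin{equation}
q\triangleq-\Tr[dA(v^*)\,dE(v)]=\bigl\langle e^{-tX/2}\dot w,\ \hat Ye^{-tX/2}w\bigr\rangle.
\end{equation}
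Lemma~\ref{lma:tangent}, applied to $v^*$, gives $q\ge\Tr[\rho\,\hat Y^*\hat Y]=\|\hat Ye^{-tX/2}w\|^2$. By the Cauchy--Schwarz inequality, $q\le\|e^{-tX/2}\dot w\|\sqrt q$. Hence $q\le\|e^{-tX/2}\dot w\|^2$, and the Levi form is nonnegative.
\end{proof}

\end{document}
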